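# A Short Proof of Linear Convergence for Exact Pareto Optimal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Pareto Optimal (EPO) Search is a first-order method that steers a vector of non-convex objectives towards a prescribed ray. Its main guarantee, due to Mahapatra and Rajan, is a linear rate for the balance mode. We derive this rate from three elementary facts: the proportionality gauge is a squared distance, the search direction comes from a projection, and a step is a convex combination up to a Taylor error. One argument covers both gauges and both quadratic programs, and it needs no smoothness constant for the gauge. The original statement is false as printed, since the method can stall on a circle. We identify the missing condition, show that it is necessary on the Pareto front, and verify it both away from the front and near it when the objectives are positive. We also obtain the original inequality, with its step sizes and constants, at exactly the points where it is true.

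## 1 Introduction

In multi-objective optimization (MOO), preferences among objectives $f_1,\dots,f_m$ are often given by positive weights $r$. Chebyshev scalarization turns them into the problem $\min_x\max_j r_jf_j(x)$ (Miettinen 1998). Its typical solution is a Pareto optimal point whose objective vector lies on the ray through $r^{-1}=(1/r_1,\dots,1/r_m)$. Such a point is called an **E**xact **P**areto **O**ptimal (EPO) solution.

Mahapatra and Rajan (2021), henceforth MR, seek it with EPO Search. The *balance mode* of this method reduces a gauge $\omega$ of misalignment with the ray. Their Theorem 4 asserts that $\omega$ decays linearly, without convexity. The proof combines a descent lemma for $\omega$, a Polyak–Łojasiewicz inequality, coordinatewise bounds on the change in the objectives, an angle estimate, and Cauchy's bound on polynomial roots. We know of no other proof.

This paper makes three contributions.

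1. We prove the linear rate and the $O(\log(1/\epsilon))$ iteration complexity by applying the triangle inequality to $\sqrt\omega$ (Theorem 1). The descent lemma for $\omega$, the quartic error terms and the root bound are not needed.

2. We show that MR's statement cannot be proved verbatim, because it has counterexamples (Example 1). Theorem 1 therefore has a transversality hypothesis. We verify it in the two operating regions that MR consider: away from the Pareto front, and close to the front when the objectives are positive (Corollary 1).

3. We show that the shorter argument loses nothing. It gives a necessary and sufficient condition for MR's inequality, with their constants, and shows that on the Pareto front their conclusion implies our hypothesis (Theorem 2).

Notation and earlier work are in §2, the results are in §3, and §4 concludes. All proofs are in Appendix A, and the complete proof of the rate is §A.1.

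## 2 Background and Related Work

### 2.1 Multi-Objective Optimization

Let $f:\mathbb R^n\to\mathbb R^m_+$ be differentiable, with $m\ge2$ and Jacobian $F$. Let $\sigma_1\le\dots\le\sigma_m$ be the square roots of the eigenvalues of $FF^T$, and let $\mathcal P$ be the set of locally Pareto optimal points. Every $x^*\in\mathcal P$ satisfies the classical criticality condition (see Fliege and Svaiter 2000):
$$F(x^*)^T\lambda=0\quad\text{for some }\lambda\ge0\text{ with }\|\lambda\|_1=1. \tag{1}$$
Unmarked norms are Euclidean, and vector inequalities are coordinatewise.

### 2.2 The Balance Mode of EPO Search

Put $u=r^{-1}/\|r^{-1}\|$ and $\hat f=f/\|f\|$. MR use two gauges $\omega$, each with an *anchor direction* $a$. Three auxiliary quantities $\rho,s,w$ let us treat them together.

| Gauge | $\omega(f)$ | $a$ | $\rho$ | $s$ | $w$ |
|---|---|---|---|---|---|
| Lagrange | $\frac12(\lVert f\rVert^2-\langle f,u\rangle^2)$ | $f-\langle f,u\rangle u$ | $1$ | $1$ | $u$ |
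| Cauchy–Schwarz (CSZ) | $\frac12(1-\langle\hat f,u\rangle^2)$ | $\rho^2\hat f-\rho u$ | $\langle\hat f,u\rangle$ | $\lVert f\rVert$ | $\hat f$ |

In both cases $0<\rho\le1$, the unit vector $w\ge0$ is orthogonal to $a$, and $\nabla\omega=a/s$. We write $h=\rho^2/s$.

A balance step is $x^{t+1}=x^t-\eta d$, where $d=F^T\beta$ and $\beta$ solves the quadratic program (QP)
$$\min_{\|\beta\|_1\le1}\|FF^T\beta-a\|^2\quad\text{s.t.}\quad (FF^T\beta)_j\ge0\ \ (j\in J). \tag{2}$$
For random initialization, MR take $J=J^*:=\arg\max_j r_jf_j$. For tracing the Pareto front, they take $J=\emptyset$. We allow either choice with either gauge, and write $\omega^t=\omega(f(x^t))$.

The following assumptions are theirs.

**Assumption 1 (Compactness).** The range of $f$ is compact, with $0<M\le\|f\|\le N$ and $\|a\|\le W$.

**Assumption 2 (Smoothness).** Each $\nabla f_j$ is $L$-Lipschitz. On a neighbourhood of the range of $f$, $\nabla\omega$ is $L_\omega$-Lipschitz.

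**Assumption 3 (Regularity).** For some $\delta>0$, we have $\sigma_1\ge\delta$ outside $\mathcal P^\delta$ and $\sigma_2\ge\delta$ on $\mathcal P^\delta$. Here $\mathcal P^\delta$ consists of the points joined to $\mathcal P$ by a segment along which $\sigma_1<\delta$.

MR use $J=J^*$ only outside $\mathcal P^\delta$. Elsewhere in their paper they also suppose that $F$ has full rank off $\mathcal P$.

Fix $\tau\in(0,\rho(x^0)^2]$. Let $(s_1,s_0)=(1,1)$ for the Lagrange gauge and $(s_1,s_0)=(M,N)$ for CSZ, so that $s_1\le s\le s_0$. (MR's statement interchanges these two pairs. We follow their proof.) Define
$$c_0=\frac{\delta^2}{s_0\sqrt m\,W^2},\quad c_1=\frac12\Big(L_\omega+\frac{Lm}{s_1}\Big),\quad c_2=\frac{L_\omega Lm^2}{2},\quad c_3=\frac{L_\omega L^2m^2}{8},$$
$$p(\eta)=c_0-c_1\eta-c_2\eta^2-c_3\eta^3,\qquad \eta_0=\frac{c_0}{c_0+\max\{2c_1,3c_2,4c_3\}}.$$
Their Theorem 4 asserts that, under Assumptions 1–3, $p>0$ on $(0,\eta_0)$ and
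$$\omega^{t+1}\le\big(1-2\tau\eta\,p(\eta)\big)\,\omega^t\qquad(0<\eta<\eta_0). \tag{3}$$

### 2.3 Preference-Guided and Damped Newton Methods

EPO Search first appeared, with an asymptotic analysis, in Mahapatra and Rajan (2020). Chen et al. (2024) impose the ray as a constraint and prove an $O(1/T)$ rate for stationarity and feasibility. Park et al. (2025) use an augmented Lagrangian and characterize its fixed points. The last two works analyze algorithms other than (2).

Our argument follows the standard analysis of damped Newton methods, which tracks the norm of a residual rather than its square. The closest version is that of Polyak and Tremba (2017) for underdetermined systems; see also Nesterov (2007). The relative residual condition in Lemma 2 is that of inexact Newton methods (Dembo et al. 1982). Its preservation under shortening of the step is used by Eisenstat and Walker (1994).

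From MR we keep three observations: the identity $\|d\|^2=\langle\beta,Fd\rangle$, testing the QP on a rescaled preimage of the anchor, and the role of the sign of the null vector in (1). The additions here are the distance bound for the CSZ gauge, the quantitative treatment of nearly singular Jacobians, and the exact range of validity of (3).

## 3 Linear Convergence of the Balance Mode

### 3.1 Proportionality as a Distance

For either gauge, $\sqrt{2\omega}$ is the distance from a point to a line. Any point of that line therefore gives an upper bound.

**Lemma 1.** *Let $a,\rho,h$ be evaluated at $f$. Whenever $f+\Delta\neq0$,*
$$\sqrt{2\omega(f+\Delta)}\le\|a+h\Delta\|/\rho,$$
*with equality at $\Delta=0$.*

### 3.2 The Quadratic Program as a Projection

The QP makes progress when the Jacobian can reproduce a fixed share of the anchor. Let $E_\delta$ be the span of the eigenvectors of $FF^T$ with eigenvalues at least $\delta^2$.

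**Definition 1 (Transversality).** For $0<\alpha\le1$, a point is *$(\delta,\alpha)$-transversal* if some $z\in E_\delta$ satisfies
$$\|z\|\le\|a\|,\qquad\langle z,a\rangle\ge\alpha\|a\|^2,\qquad z_j\ge0\ \ (j\in J).$$

On $\mathcal P^\delta$ with $J=\emptyset$, this only asks that $a$ be bounded away in angle from the singular direction of $\sigma_1$. Put
$$\gamma=\min\Big\{1,\frac{\delta^2}{\sqrt m\,W}\Big\},\qquad\kappa=1-\sqrt{1-\alpha^2\gamma(2-\gamma)},\qquad b=\frac{\sqrt m\,L}{2}.$$
Then $\kappa\ge\alpha^2\gamma/2$, and $\kappa=\gamma$ when $\alpha=1$.

**Lemma 2.** *The vector $y=Fd$ satisfies $\|y\|^2\le\langle a,y\rangle$ and $\|d\|^2\le\|y\|\le\|a\|$. At a $(\delta,\alpha)$-transversal point it also satisfies $\|a-y\|\le(1-\kappa)\|a\|$.*

On $\mathcal P^\delta$, let $v$ be a unit eigenvector of $FF^T$ for $\sigma_1^2$, signed so that $\langle v,w\rangle\ge0$.

**Lemma 3.** *Under Assumptions 1–3, let $0<\mu\le\min_jw_j(x)$ in parts 2 and 3. Then $x$ is $(\delta,\alpha)$-transversal with*

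1. *$\alpha=1$, if $\sigma_1(x)\ge\delta$, and in particular outside $\mathcal P^\delta$;*
2. *$\alpha=\mu$, if $x\in\mathcal P^\delta$ and $v\ge0$, and in particular on $\mathcal P$;*
3. *$\alpha=\mu/2$, if $x\in\mathcal P^\delta$, $J=\emptyset$ and $\operatorname{dist}(x,\mathcal P)\le\delta\mu/(2L)$.*

Such a $\mu$ always exists for the Lagrange gauge. For CSZ it exists when the objectives are positive.

### 3.3 Convergence Rate and Iteration Complexity

**Theorem 1 (Convergence Rate, Iteration Complexity).** *Let Assumptions 1 and 2 hold, and let $0<\eta<\min\{s_1,\kappa/b\}$. As long as the balance iterates are $(\delta,\alpha)$-transversal,*
$$\omega^{t+1}\le q^2\,\omega^t\le q^{2(t+1)}\omega^0,\qquad q=1-\frac{\tau}{s_0}\,\eta\,(\kappa-b\eta)\in(0,1).$$
*Hence $\omega^t\le\epsilon$ once $t\ge\log(\omega^0/\epsilon)/(2(1-q))$, which is $O(\log(1/\epsilon))$ iterations.*

The constant $L_\omega$ plays no role. Like MR's theorem, this result concerns balance steps. Any other steps that do not increase $\omega$ may be interleaved with them.

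**Corollary 1.** *Let Assumptions 1–3 hold, with $J=\emptyset$ on $\mathcal P^\delta$ as in MR. Theorem 1 applies*

1. *with $\alpha=1$, to runs outside $\mathcal P^\delta$;*
2. *with $\alpha=\mu/2$, to runs whose iterates in $\mathcal P^\delta$ have $\min_jw_j\ge\mu>0$ and lie within $\delta\mu/(2L)$ of $\mathcal P$;*
3. *to runs in any compact set $K$ on which $w$ has positive entries and $F$ has full rank off $\mathcal P$, with parameters $(\delta',\alpha)$ that do not depend on the run.*

### 3.4 The Original Constants

Assumptions 1–3 alone do not imply convergence.

**Example 1.** Take $r=(1,1)$ and $f(x)=(1-\cos x,\,1-\sin x)$ on $\mathbb R$. The range is a circle that avoids the origin, $\sigma_1\equiv0$ and $\sigma_2\equiv1$. Assumptions 1–3 hold with $\delta=1$ and $\mathcal P^\delta=\mathbb R$. Every point of $[0,\pi/2]$ is Pareto optimal, and $\pi/4$ is an EPO solution.

Start the CSZ iteration at the Pareto optimal point $x^0=0$. There $F=(0,-1)^T$ and $a=(-\frac12,0)$, so $F^Ta=0$. Lemma 2 gives $y=0$ and then $d=0$. Thus $\omega^t=\frac14$ for all $t$, contradicting (3) under either assignment of $(s_1,s_0)$. The Lagrange iteration stalls at $x=-\pi/4$ for the same reason.

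The next result determines when (3) is true. We state it for the strongest choice $\tau=\rho^2$.

**Theorem 2.** *Under Assumptions 1–3, $p>0$ on $(0,\eta_0)$. At any point $x$ with $a\ne0$, the inequality*
$$\omega(f(x-\eta d))\le\big(1-2\rho^2\eta\,p(\eta)\big)\,\omega(f(x))\quad\text{for all }\eta\in(0,\eta_0) \tag{4}$$
*holds if and only if*
$$\langle a,Fd\rangle\ge s\,c_0\|a\|^2. \tag{5}$$
*Moreover:*

1. *(5) holds outside $\mathcal P^\delta$ if $W\ge\max\{1,\delta\}$. It holds at every $(\delta,\alpha)$-transversal point if $W\ge2\alpha^{-2}\max\{1,\delta\}$.*
2. *If (5) holds at $x\in\mathcal P$, then $x$ is $(\delta,sc_0)$-transversal.*

Along a run that satisfies (5), $\omega$ decreases, so $\rho^2\ge\tau$ throughout and (4) gives (3). Since $W$ is only an upper bound, it can always be enlarged to meet part 1. Thus (3) holds, with MR's formulas, along every $(\delta,\alpha)$-transversal run.

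Some such normalization of $W$ is unavoidable. Replacing $f(x)$ by $f(\Lambda x)$ multiplies $\delta$ by $\Lambda$ and leaves $W$ unchanged. For large $\Lambda$ this makes $sc_0>1$, and then Lemma 2 rules out (5).

## 4 Conclusion

The balance mode behaves as a damped inexact Newton method for the distance to the preference ray. Its linear rate follows from one projection and the triangle inequality. The only ingredient beyond MR's assumptions is transversality. It is automatic outside $\mathcal P^\delta$, it holds near the part of the front where the objectives are positive, and on the front it is forced by the claimed rate.

**Future Directions.** We have not analyzed the descent mode. In particular, we do not prove that the alternating tracing algorithm stays in the regions of Corollary 1, or that its limit is Pareto optimal. A rate for the full algorithm would also have to control the second-order effect of descent steps on $\omega$.

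# Appendix

## A Proofs of Lemmas and Theorems

### A.1 Convergence Rate

**Proof of Lemma 1.** For the Lagrange gauge,
$$\sqrt{2\omega(f+\Delta)}=\operatorname{dist}(f+\Delta,\mathbb Ru)\le\|f+\Delta-\langle f,u\rangle u\|=\|a+\Delta\|.$$
For the CSZ gauge,
$$\sqrt{2\omega(f+\Delta)}=\operatorname{dist}\big(u,\mathbb R(f+\Delta)\big)\le\Big\|\frac\rho s(f+\Delta)-u\Big\|=\frac{\|a+h\Delta\|}{\rho}.$$
When $\Delta=0$, the chosen point of the line is the orthogonal projection in both cases. ∎

**Proof of Lemma 2.** By (2), $y$ is the projection of $a$ onto the convex set $C=\{FF^T\beta:\beta\text{ feasible}\}$, which contains $0$. Hence $\langle a-y,y\rangle\ge0$. This gives $\|y\|^2\le\langle a,y\rangle$ and so $\|y\|\le\|a\|$. Also $\|d\|^2=\langle\beta,y\rangle\le\|y\|$, since $\|\beta\|_1\le1$.

Let $z$ be as in Definition 1. The vector $\gamma\alpha z\in E_\delta$ obeys the sign constraints. It has a preimage under $FF^T$ of $\ell_1$ norm at most $\sqrt m\,\gamma W/\delta^2\le1$, so it lies in $C$. Therefore
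$$\|a-y\|^2\le\|a-\gamma\alpha z\|^2\le(1-2\gamma\alpha^2+\gamma^2\alpha^2)\|a\|^2=(1-\kappa)^2\|a\|^2.\qquad∎$$

**Proof of Lemma 3.** For $j\in J^*$ the ratio $f_j/u_j$ is maximal. Substituting either row of the table in §2.2 gives
$$a_jw-w_ja=\frac\rho s\,(f_ju-u_jf)\ge0\qquad(j\in J^*). \tag{6}$$

*Part 1.* The inner product of (6) with $w$ shows that $a_j\ge0$ on $J^*$. Since $E_\delta=\mathbb R^m$, we may take $z=a$.

For the other parts, $E_\delta=v^\perp$. Take
$$z=\langle v,w\rangle a-\langle v,a\rangle w\in v^\perp.$$
As $a\perp w$, Bessel's inequality gives $\|z\|\le\|a\|$, and $\langle z,a\rangle=\langle v,w\rangle\|a\|^2$. It remains to bound $\langle v,w\rangle$ and check the signs.

*Part 2.* If $v\ge0$, then $\langle v,w\rangle\ge\mu\|v\|_1\ge\mu$. By (6), $z_j=\langle v,a_jw-w_ja\rangle\ge0$ on $J^*$. On $\mathcal P$, condition (1) gives $v=\lambda/\|\lambda\|\ge0$.

*Part 3.* There are no sign constraints. Take $x^*\in\mathcal P$ and $\lambda$ as in (1), and let $\lambda'$ be the component of $\lambda$ in $v^\perp$. Then $\delta\|\lambda'\|\le\|F(x)^T\lambda\|\le L\|x-x^*\|$. Hence
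$$\mu\le\langle\lambda,w\rangle\le\langle v,w\rangle+\|\lambda'\|\le\langle v,w\rangle+L\|x-x^*\|/\delta.$$
Taking the infimum over $x^*$ gives $\langle v,w\rangle\ge\mu/2$. ∎

**Proof of Theorem 1.** If $a=0$, then $\omega^t=0$ and $d=0$, so assume $a\neq0$. Taylor's formula for each $f_j$ and Lemma 2 give
$$f(x^{t+1})=f(x^t)-\eta y+\xi,\qquad\|\xi\|\le b\eta^2\|d\|^2\le b\eta^2\|a\|.$$
By Lemma 1,
$$\sqrt{\omega^{t+1}/\omega^t}\le\frac{\|a-h\eta y\|}{\|a\|}+hb\eta^2. \tag{7}$$
Since $h\eta\le\eta/s_1\le1$, the vector $a-h\eta y$ is the convex combination $(1-h\eta)a+h\eta(a-y)$. By Lemma 2, its norm is at most $(1-h\eta\kappa)\|a\|$. Thus
$$\sqrt{\omega^{t+1}/\omega^t}\le1-h\eta(\kappa-b\eta)<1.$$
So $\omega$ decreases. As $\rho^2$ equals $1$ or $1-2\omega$, it stays at least $\tau$. Hence $h\ge\tau/s_0$ at every step, and the ratio is at most $q$. The iteration count follows from $q^{2t}\le e^{-2t(1-q)}$. ∎

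**Proof of Corollary 1.** Parts 1 and 2 are immediate from Lemma 3. For part 3, let $\mu=\min_K\min_jw_j>0$. Points of $K$ within $\delta\mu/(2L)$ of $\mathcal P$ are $(\delta,\mu/2)$-transversal. The others lie in a compact subset of $K\setminus\mathcal P$, on which $\sigma_1\ge\delta'$ for some $\delta'\in(0,\delta]$. There $z=a$ works, as in part 1 of Lemma 3. Since $E_\delta\subseteq E_{\delta'}$, every point of $K$ is $(\delta',\mu/2)$-transversal. ∎

### A.2 The Original Constants

This subsection is needed only for the comparison with (3).

**Proof of Theorem 2.** Let $B=\max\{2c_1,3c_2,4c_3\}$. For $0<\eta<\eta_0$ we have $c_0-p(\eta)<B\eta/(1-\eta)<c_0$, so $p(\eta)>0$. Put $k=\langle a,y\rangle/\|a\|^2$. By Lemma 2, $k\in[0,1]$.

*(4) implies (5).* Both sides of (4) agree at $\eta=0$. Lemma 1 gives $\|a\|^2=2\rho^2\omega$, so the derivative of the left side at $0$ is $-\langle a,y\rangle/s=-2\rho^2\omega k/s$. The derivative of the right side is $-2\rho^2\omega c_0$. Hence $k\ge sc_0$.

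*(5) implies (4).* We first check that $L_\omega\ge\rho^2/s^2=h/s$. For the Lagrange gauge the Hessian is $I-uu^T$, of norm $1$. For CSZ, restrict $\omega$ to the plane of $f$ and $u$. In polar coordinates $(s,\theta)$ with $\rho=\cos\theta$, it equals $\frac12\sin^2\theta$. Its Hessian in the radial–angular frame is
$$\frac1{s^2}\begin{pmatrix}0&-\rho\sin\theta\\-\rho\sin\theta&\rho^2-\sin^2\theta\end{pmatrix},$$
which has the eigenvector $(-\sin\theta,\rho)$ with eigenvalue $\rho^2/s^2$.

Now (5) gives $c_0\le1/s$, so $\eta<c_0/(2c_1)\le c_0/L_\omega\le1/h$. Using $\|y\|^2\le\langle a,y\rangle$,
$$\|a-h\eta y\|^2\le\big(1-kh\eta(2-h\eta)\big)\|a\|^2\le\|a\|^2.$$
The derivation of (7) used neither transversality nor a restriction on $\eta$. Squaring (7) yields
$$\frac{\omega(f(x-\eta d))}{\omega(f(x))}\le1-2kh\eta+h^2\eta^2+2hb\eta^2+h^2b^2\eta^4
=1-2\rho^2\eta\Big[\frac ks-\Big(\frac h{2s}+\frac bs\Big)\eta-\frac{hb^2}{2s}\eta^3\Big].$$
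Here $k/s\ge c_0$, $\ h/(2s)+b/s\le c_1$ and $hb^2/(2s)\le c_3$. The bracket is therefore at least $p(\eta)$.

*Part 1.* At a $(\delta,\alpha)$-transversal point, Lemma 2 gives $k\ge1-\|a-y\|/\|a\|\ge\kappa$. Also $sc_0\le\delta^2/(\sqrt m\,W^2)$. If $W\ge\max\{1,\delta\}$, this bound is at most $\gamma$, which equals $\kappa$ when $\alpha=1$. If $W\ge2\alpha^{-2}\max\{1,\delta\}$, it is at most $\alpha^2\gamma/2\le\kappa$.

*Part 2.* At $x\in\mathcal P$ we have $\sigma_1=0$ and $\sigma_2\ge\delta$, so $E_\delta$ is the range of $F$. By (2), Lemma 2 and (5), the vector $z=y$ satisfies Definition 1 with $\alpha=sc_0$. ∎
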